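# Agnostic Linear Regression with Unordered Label Sets: The Approximability of the Hungarian Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression in which an input $x\sim N(0,I_d)$ comes with an unordered set of $k$ labels in $\mathbb R^m$. The task is to fit $k$ linear heads under the Hungarian matching loss, the objective of permutation-invariant training. From the algorithmic side, we give an estimator with loss at most $k^{O(1)}\,\mathrm{OPT}+\varepsilon$. It runs in time $\mathrm{poly}(k,d,m,\log(R/\varepsilon))$, where $R$ bounds the norms of the heads, and its sample size is linear in $d$. The labels are arbitrary, and the heads may be linearly dependent, close together or repeated. In particular, noisy correspondence retrieval is solvable in polynomial time for every configuration of points. From the hardness side, we show that statistical query algorithms need superpolynomial resources to reach loss $k^{1/40}\,\mathrm{OPT}+1/k$, even with nonlinear predictors. The best approximation factor for efficient statistical query algorithms is therefore $k^{\Theta(1)}$.

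## 1 Introduction

In many learning tasks the target is a set, and the data do not say which output of the model is responsible for which element. Three examples follow.

- **Source separation.** The speakers in a recording have no natural order. Permutation-invariant training charges the model for the best assignment of outputs to speakers (Yu et al., 2017).
- **Set prediction.** Object detectors and set decoders are trained by matching predictions to targets with the Hungarian algorithm (Carion et al., 2020; see also Zhang et al., 2019).
- **Correspondence retrieval.** One wants to recover $k$ points from their unordered projections on random directions (Andoni et al., 2017). This contains real phase retrieval, and it amounts to inverting the sorting embedding of Balan et al. (2022).

We consider the linear version of these tasks. An example is a pair $(x,S)$, where $S=\{y_1,\dots,y_k\}$ is a multiset in $\mathbb R^m$. The loss of heads $B=(B_1,\dots,B_k)$, with $B_j\in\mathbb R^{d\times m}$, is

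$$
\mathcal L(B)=\mathbb E\,\min_{\pi}\sum_{j=1}^k\|y_{\pi(j)}-B_j^\top x\|^2. \tag{1}
$$

Every example has its own hidden permutation, and (1) is not convex. We ask how well it can be minimized in time polynomial in $k$.

### 1.1 Related work

Earlier guarantees fall into two groups, according to whether the learner sees all $k$ labels or only one.

For the first group, Andoni et al. (2017) give two algorithms for $m=1$. A lattice algorithm uses only $d+1$ examples but needs noiseless labels. A tensor algorithm, following Yi et al. (2016), tolerates Gaussian noise but needs linearly independent heads, and hence $k\le d$. Work on sorting embeddings establishes injectivity and stability (Balan et al., 2022; Dym et al., 2026; Lester and Sørensen, 2026). These properties do not supply an efficient inverse.

The second group studies mixtures of linear regressions, which arise from our model by keeping one random label. For separated heads and small noise, Chen et al. (2020) obtain time $\exp(\widetilde O(\sqrt k))$, and Diakonikolas and Kane (2020) obtain quasi-polynomial time. Diakonikolas and Kane (2024) estimate the density in polynomial time when the noise is comparable to the norms of the heads.

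We know of no earlier algorithm that is polynomial in $k$ and handles general heads with inverse-polynomial noise. Nor do we know of such an algorithm with an approximation guarantee for (1) under arbitrary labels. Section 3.3 discusses the techniques we borrow.

### 1.2 Contributions

- We minimize (1) within a factor $k^{O(1)}$ in polynomial time, and we recover the heads to within $k^{O(1)}$ times the noise level. The factor does not depend on $d$, $m$ or the geometry of the heads (Theorems 3 and 4).
- We prove that a factor $k^{\Omega(1)}$ is necessary for efficient statistical query algorithms (Theorem 1).
- For separated heads and Gaussian noise of the order of the separation, we reach any accuracy $\varepsilon$ in time polynomial in $k$, $d$ and $R/\varepsilon$ (Theorem 2).

**Table 1.** Guarantees for recovering the heads.

| | Time in $k$ | Noise | Heads |
|---|---|---|---|
| Andoni et al. (2017), lattice | polynomial | none | distinct |
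| Andoni et al. (2017), tensor | polynomial | Gaussian | linearly independent |
| Chen et al. (2020) | $\exp(\widetilde O(\sqrt k))$ | small Gaussian | separated |
| Diakonikolas and Kane (2020) | quasi-polynomial | small Gaussian | separated |
| **This work** | polynomial | arbitrary | arbitrary |

### 1.3 Notations

Throughout, $k\ge2$, and $c,C$ are positive absolute constants that may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The imaginary unit is $\mathrm i$.

For two $k$-multisets, $\mathrm{dist}(S,S')^2=\min_\pi\sum_j\|y_{\pi(j)}-y'_j\|^2$. The function $\mathrm{dist}$ is a metric. For any set-valued predictor $f$ we put $\mathcal L(f)=\mathbb E\,\mathrm{dist}(S,f(x))^2$. Heads are compared in the metric

$$
d_\infty(B,B')=\min_\pi\max_j\|B_{\pi(j)}-B'_j\|_F .
$$

### 1.4 Road map

Section 2 gives the setting, the estimator and the lower bound. Section 3 treats $m=1$, Section 4 treats general $m$, and Section 5 concludes. Full proofs are in the appendices.

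## 2 Problem Setting

Examples are i.i.d., and $x\sim N(0,I_d)$. The law of $S$ given $x$ is arbitrary.

Fix any reference heads $B^*$ with $\max_j\|B_j^*\|_F\le R$. For the analysis only, we number the labels by an optimal assignment to these heads:

$$
y_j=B_j^{*\top}x+\xi_j,\qquad \tau^2:=\mathbb E\sum_j\|\xi_j\|^2=\mathcal L(B^*). \tag{2}
$$

The errors $\xi_j$ may depend on $x$. The learner knows $k$, $R$ and a target accuracy $\varepsilon\le R/2$, but not $\tau$. We write $T=\lceil\log_2(R/\varepsilon)\rceil$.

The triangle inequality gives

$$
\mathcal L(\widehat B)^{1/2}\le \tau+\sqrt k\,d_\infty(\widehat B,B^*). \tag{3}
$$

It therefore suffices to estimate $B^*$. We denote by $\mathrm{OPT}$ the smallest value of $\mathcal L(B^*)$. When $m=1$, the reference heads are written $w_1,\dots,w_k\in\mathbb R^d$.

### 2.1 Estimator and its design insight

Let $m=1$. The statistic $k^{-1}\sum_{y\in S}e^{\mathrm ity}$ needs no ordering of the labels. Without noise it is an average of the $k$ waves $e^{\mathrm it\langle w_j,x\rangle}$. For small $t$ these waves are nearly affine and easy to represent. For large $t$ they distinguish the heads.

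We pass from small to large $t$ by writing $x=(x'+x'')/\sqrt2$ with independent Gaussian $x',x''$. Then

$$
e^{\mathrm i\sqrt2t\langle w,x\rangle}=e^{\mathrm it\langle w,x'\rangle}\,e^{\mathrm it\langle w,x''\rangle}.
$$

If $k$ features span the waves at frequency $t$, their $k^2$ products span the waves at frequency $\sqrt2t$. A spectral step reduces the number of features back to $k$. The matrix in this step is positive semidefinite, so waves cannot cancel and no eigenvalue gap is needed.

> **Algorithm 1: Propose$(v,r)$.** The parameters are $\eta\in(0,1/2]$, $s=2^L$, $\gamma>0$ and a batch size $n$.
>
> 1. Set $\phi_0(x)=(1,-\mathrm ix)\in\mathbb C^{d+1}$.
> 2. For $\ell=0,\dots,L$, put $N=2^{\ell+1}$ and draw $n$ fresh examples.
>    - Split each input into $x_a=x/\sqrt N+g_a-\bar g$ for $a\le N$. Here the $g_a$ are new standard Gaussian vectors with average $\bar g$. Let $\mathbf x'$ and $\mathbf x''$ be the two halves of $(x_1,\dots,x_N)$.
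>    - Compute $F=k^{-1}\sum_{y\in S}\exp\big(\mathrm i\eta\sqrt N\,(y-\langle v,x\rangle)/r\big)$.
>    - Let $\widehat A_\ell$ be the symmetrized real part of the batch average of $F\,\phi_\ell(\mathbf x')\phi_\ell(\mathbf x'')^\top$.
>    - Let $U_\ell$ hold orthonormal eigenvectors for its $k$ largest eigenvalues, or all of them if there are fewer.
>    - Define $\phi_{\ell+1}(\mathbf x',\mathbf x'')=U_\ell^\top\phi_\ell(\mathbf x')\otimes U_\ell^\top\phi_\ell(\mathbf x'')$.
> 3. For $g\in\mathbb R^d$, put $O_g=\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}$. Compute the linear maps
> $$H^{0}_g=\frac{U_0^\top O_gU_0}{2\eta},\qquad H^{\ell}_g=\frac12U_\ell^\top\big(H_g^{\ell-1}\otimes I+I\otimes H_g^{\ell-1}\big)U_\ell .$$
> 4. List at most $k$ approximate joint eigenvalues $u$ of $H=H^L$, using Lemma 4 with parameter $\gamma$. Return the points $v+ru$.

The proposed list covers the heads within distance $r$ of $v$. It may also contain spurious points, and it carries no multiplicities. The full label set resolves both problems, because a typical example identifies all $k$ heads when each label is matched to its nearest prediction.

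> **Algorithm 2: Estimator for $m=1$.** Start with $V=(v_1,\dots,v_k)=0$. For $r=R,R/2,\dots$, while $r>\varepsilon$:
>
> 1. Let $\mathcal C$ be the union of the lists Propose$(v_j,r)$ for $j\le k$.
> 2. Join candidates at distance at most $r/(4k^2)$, and form the connected components.
> 3. In each of $n$ fresh examples, send every label $y$ to a candidate $c$ minimizing $|y-\langle c,x\rangle|$. For each component, take the median number of labels it receives.
> 4. Form $V'$ by repeating one point of each component that many times. If $V'$ has $k$ points and $d_\infty(V,V')\le2r$, replace $V$ by $V'$.
>
> Output $V$.

### 2.2 Computational cost

We count real arithmetic operations and allow Gaussian sampling, complex exponentials and symmetric eigendecomposition. Algorithm 1 never forms a high-order tensor. It evaluates its features along a binary tree with $O(s)$ nodes, and its matrices have order at most $\max(d+1,k^2)$. The distance $d_\infty$ is computed by bottleneck matching. Both algorithms therefore run in time polynomial in $k,d,s,n$ and $T$.

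### 2.3 Statistical query lower bound

A statistical query (SQ) algorithm asks for expectations of functions $\chi(x,S)\in[-1,1]$ and receives them up to an additive tolerance (Kearns, 1998).

**Theorem 1.** *Let $m=1$, let $k$ be sufficiently large, and let $d\ge k$. Consider an SQ algorithm that makes at most $\exp(d^{1/5})$ queries of tolerance at least $d^{-c\log k}$ and outputs any set-valued predictor $f$. There are a distribution with Gaussian inputs, reference heads with $R=2$, and a valid oracle such that, with probability at least $1/2$,*

$$
\mathcal L(f)>k^{1/40}\,\mathcal L(B^*)+1/k .
$$

*Proof outline.* Most heads are public, and their predictions form a fine grid on an interval. A hidden prediction inside this interval can be erased at almost no cost, because the matching can shift many grid points by one step. Only the rare hidden predictions outside the interval matter. Erasing a $k^{-\Omega(1)}$ fraction of those removes all correlation with polynomials of degree up to $c\log k$. Appendix A gives the details. ∎

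## 3 Single Response Model

This section treats $m=1$.

### 3.1 A warm-up example: separated heads and Gaussian noise

**Theorem 2.** *Suppose $S=\{\langle w_j,x\rangle+\sigma z_j\}_{j\le k}$, where the $z_j$ are standard normal and independent of $x$. Assume $\|w_j\|\le R$ and $\|w_j-w_l\|\ge\Delta$ for $j\ne l$. Given $\Delta$, $\sigma$ and $\varepsilon\le\Delta/3$, one call to Algorithm 1 returns $\widehat w$ with $d_\infty(\widehat w,w)\le\varepsilon$, with probability at least $0.99$. It uses*

$$
d\,(kR/\varepsilon)^{O(1+\sigma^2/\Delta^2)}
$$

*examples, and its running time is polynomial in this number.*

*Proof outline.* The noise multiplies each population matrix by a positive scalar, which leaves its eigenvectors unchanged. Once the frequency is of order $\sqrt{\log(kR/\varepsilon)}/\Delta$, the waves are nearly orthogonal. They then nearly diagonalize every $H_g$. ∎

Algorithm 1 uses only the boundedness of $F$ and its conditional mean. Hence Theorem 2 also holds when just one uniformly random label is seen, that is, for equal-weight mixtures of linear regressions.

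### 3.2 The general case

**Theorem 3.** *Let $m=1$, and let the labels and reference heads be arbitrary. With parameters depending only on $k$, $d$ and $T$, Algorithm 2 uses $d\,k^{O(1)}T^2$ examples and time $\mathrm{poly}(k,d,T)$. With probability at least $0.99$, its output satisfies*

$$
d_\infty(\widehat w,w)\le 5\kappa\tau+\varepsilon,\qquad \kappa=O(k^{100}).
$$

*Proof outline.* Each round halves the error as long as $r\ge\kappa\tau$. The features are orthonormal, so Bessel's inequality bounds the effect of the label errors without a factor of $d$. Recentering in every round removes any dependence on $R$ from $\kappa$. The test in Step 4 limits the damage done by rounds with $r<\kappa\tau$. ∎

Algorithm 2 can be run with polynomially many statistical queries of tolerance $1/\mathrm{poly}(k,d)$. The matrix entries are expectations of variables with second moment at most one. Truncating them at level $M$ changes their means by at most $1/M$, and the auxiliary Gaussians can be averaged inside the query. Each median in Step 3 is a value taken with probability above $3/4$ in the rounds that matter, so $k+1$ queries find it.

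Theorems 1 and 3 thus concern the same class of algorithms. Together with (3), they show that its best efficient approximation factor is $k^{\Theta(1)}$.

### 3.3 Discussion of related work

Fourier statistics of recentered residuals are used by Chen et al. (2020). Representing high-order moments by repeated low-rank projection is due to Liu and Li (2022) and was developed by Diakonikolas and Kane (2024). Our binary tree is a hierarchical tensor decomposition (Grasedyck, 2010), and the splitting is Gaussian cloning (Brennan et al., 2018).

The new point in Algorithm 1 is that the frequency grows with the tensor order. The signal then keeps constant norm and each estimated entry keeps variance at most one, even at polynomially large order.

For well-conditioned independent heads and Gaussian noise with $\sigma\gg\Delta$, the tensor method of Andoni et al. (2017) remains better than Theorem 2.

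## 4 Multiple Responses Model

For vector labels, we solve one scalar problem and use its solution to sort out the labels. Let $\mathrm{clip}_a$ denote projection onto the Euclidean ball of radius $a$.

> **Algorithm 3: Estimator for general $m$.**
>
> 1. Draw $g\sim N(0,I_m)$. Run Algorithm 2 on the labels $\langle g,y\rangle$, with radius $10\sqrt kR$ and accuracy $\varepsilon'=\varepsilon/(Ck^4)$. Call its output $\widehat w$.
> 2. In a fresh example, let $\tilde y_j$ be the label $y$ that minimizes $|\langle g,y\rangle-\langle\widehat w_j,x\rangle|$.
> 3. For each $j$, start from $\widehat B_j=0$. For $r=R,R/2,\dots$, while $r>\varepsilon$, average $x\,\mathrm{clip}_{4r}(\tilde y_j-\widehat B_j^\top x)^\top$ over $CdkT$ fresh examples. Add this average to $\widehat B_j$ if its Frobenius norm is at most $2r$.

**Theorem 4.** *For arbitrary labels and reference heads, Algorithm 3 uses $d\,k^{O(1)}T^2$ examples and time $\mathrm{poly}(k,d,m,T)$. With probability at least $0.9$,*

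$$
d_\infty(\widehat B,B^*)\le k^{O(1)}\tau+\varepsilon,\qquad 
\mathcal L(\widehat B)\le k^{O(1)}\mathcal L(B^*)+2k\varepsilon^2 .
$$

### 4.1 Results discussion

Neither the approximation factor nor the sample size depends on $m$. Taking $B^*$ optimal and rescaling $\varepsilon$ gives the guarantee in the abstract. Without noise, the error decreases geometrically with the number of rounds.

### 4.2 Proof outline

**Stage I. Relabeling.** A small-ball estimate shows that $\tilde y_j$ is close to $B_j^{*\top}x$ for all but a small constant fraction of examples.

**Stage II. Regression with mismatches.** The cross-moment of inputs and clipped residuals halves the error despite the mismatched examples.

### 4.3 Discussion of related work

For regression with one unknown permutation of the examples, Zhang and Li (2023) use the input–label cross-moment as a proxy for the coefficients. They also reduce the assignment problem to row-wise comparisons controlled by small-ball estimates. Stage II uses the first technique. Stage I and Step 3 of Algorithm 2 use the second.

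Their cross-moment relies on many pairs being correctly matched in the data. Here no such pairs are given, and Step 1 of Algorithm 3 has to produce them.

## 5 Concluding Remarks

With Gaussian inputs, the Hungarian loss of $k$ linear heads can be minimized efficiently within a factor polynomial in $k$. For SQ algorithms, a polynomial factor is unavoidable.

The exponents are far apart: $1/40$ in the lower bound and about $200$ in the upper bound. We have not optimized them, and the stated parameters are not meant for practical use. The right exponent remains open, as do heads with intercepts and non-Gaussian inputs.

## A Appendix for Section 2

The proof uses the hidden-direction method of Diakonikolas et al. (2017), moment matching by duality (Diakonikolas et al., 2021), and the correlation argument of Feldman et al. (2017). All inequalities in this appendix are for sufficiently large $k$.

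### A.1 Notations: the hard instances

Put

$$
D=\lfloor(k/4)^{1/8}\rfloor,\quad K=D^7,\quad \lambda=\sqrt{\log D},\quad q=\lfloor\lambda^2/40\rfloor,\quad \omega=D^{-1/4}.
$$

Let $\nu$ be the standard normal law and $\varphi$ its density.

Take disjoint blocks of coordinates of $x$: one block $g\in\mathbb R^D$, and blocks $x^{(1)},\dots,x^{(D)}\in\mathbb R^p$ with $p=\lfloor d/D\rfloor-1\ge d^{3/4}$. For a unit vector $v\in\mathbb R^p$, put $z_a=\langle v,x^{(a)}\rangle$. The reference heads $B^v$ predict

- the *grid values* $2ig_a/K$, for integers $|i|\le K$ and $a\le D$;
- the *hidden values* $z_1,\dots,z_D$;
- zeros, to make $k$ values in total.

Let $\Theta$ be $2\|g\|_\infty$ rounded down to a multiple of $D^{-2}$, and let $\mathcal T=\{2\lambda\le\Theta\le4\lambda\}$. On $\mathcal T$, divide $\{t:\Theta<|t|\le\Theta+\lceil2\lambda\rceil\}$ into cells of length $D^{-2}$. For a cell $I$, let $E_I$ be the event that exactly one $z_a$ lies outside $[-\Theta,\Theta]$ and that this $z_a$ lies in $I$. These events are disjoint. On $\mathcal T$ we also have

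$$
\Pr(\|z\|_\infty>\Theta\mid g)\le De^{-2\lambda^2}=1/D. \tag{4}
$$

Lemma 1 below supplies functions $\alpha_I:E_I\to[1-2\omega,1]$ for each of the finitely many pairs $(\Theta,I)$. On $\mathcal T\cap E_I$, with probability $\alpha_I(z)$, let $y$ be the endpoint of $I$ farther from zero. In that case we say that the coordinate in $I$ is *reported*. In all other cases let $y=0$.

The label set $S$ consists of the grid values, $y$, and zeros. Let $P_v$ be the law of $(x,y)$. Let $P_0$ be the law in which $x$ is Gaussian and $y$ is drawn from its conditional law given $g$ alone. This law does not depend on $v$.

### A.2 Proof of Theorem 1

**Stage I. The reference loss is small.** Put $\pi_0=D\,\mathbb E[\varphi(\Theta)1_{\mathcal T}]$. We have $\Pr(\Theta<2\lambda)\le\exp(-D^{1/2-o(1)})$. Also, $\|g\|_\infty\le\sqrt2\lambda$ with probability tending to one. Hence $\pi_0\ge D^{-3}/3$.

We turn the predictions into $S$ in two moves.

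First, move the reported coordinate, if any, to $y$. Clip the other hidden values to $[-\Theta,\Theta]$. The squared cost is at most

$$
D^{-4}+\sum_{a\text{ unreported}}(|z_a|-\Theta)_+^2 .
$$

The cases $\Theta<2\lambda$ and $|z_a|>4\lambda$ contribute at most $D^{-4}$ to the expectation of the sum. In every other case with a nonzero term, $\mathcal T$ holds and $z_a$ lies in a cell. Given $g$ and $z_a$, this coordinate is then unreported with probability at most $1/D+2\omega\le3\omega$. Moreover,

$$
\mathbb E\big[(|z_a|-\Theta)_+^2\mid g\big]\le2\varphi(\Theta)\int_0^\infty t^2e^{-t^2/2}\,dt\le3\varphi(\Theta).
$$

So the first move has expected squared cost at most $9\omega\pi_0+2D^{-4}$.

Second, move each clipped value to zero. The grid values contain a grid of spacing $2\|g\|_\infty/K$ covering $[-\Theta,\Theta]$. Shift the clipped value to the next grid point toward zero, and shift that grid point and the nonzero ones beyond it one step toward zero. This restores the grid and leaves an extra zero. At most $K$ points move, so $\mathrm{dist}$ changes by at most $2\|g\|_\infty/\sqrt K$. For all $D$ values together, the expected squared cost is at most $4D^2\,\mathbb E\|g\|_\infty^2/K\le D^{-4}$.

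The triangle inequality now gives

$$
\mathcal L(B^v)\le20\,\omega\pi_0\quad\text{under }P_v. \tag{5}
$$

**Stage II. Every predictor does badly under $P_0$.** Let $\chi_f$ be the indicator of $|\max S-\max f(x)|\ge1/3$. Then $\mathrm{dist}(S,f(x))^2\ge\chi_f/9$.

Fix $x$ with $g$ in $\mathcal T$. By (4), with $P_0$-probability at least $1-1/D$ we have $y=0$, and so $\max S\le\Theta+D^{-2}$. By Lemma 1, we have $\max S\ge\Theta+1$ with probability at least

$$
(1-\omega)D\,\nu\big((\Theta+1,\Theta+2]\big)\ge\tfrac12e^{-8\lambda-2}D\varphi(\Theta).
$$

Whatever $f(x)$ is, one of these two events forces $\chi_f=1$. Hence

$$
\mathbb E_0\chi_f\ge\pi_1:=\tfrac12e^{-8\lambda-2}\pi_0=D^{-o(1)}\pi_0. \tag{6}
$$

**Stage III. Queries do not distinguish $P_v$ from $P_0$.** Hoeffding's inequality for random sign vectors gives a family of $\lfloor\exp(d^{1/4}/5)\rfloor$ unit vectors in $\mathbb R^p$ with $|\langle v,v'\rangle|\le d^{-1/4}$ for $v\ne v'$.

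The likelihood ratio of $P_v$ to $P_0$ is $\Lambda_v=\Pr(y\mid g,z)/\Pr(y\mid g)$. Since $\Pr(y\mid g,z)\le1$, the second moment $\mathbb E_0\Lambda_v^2$ is at most the number of values of $y$, which is at most $D^3\le d$.

Fix $g$ and $y$. The function $\Lambda_v-1$ of $z$ is orthogonal to all polynomials of degree at most $q$. This is Lemma 1 when $y\ne0$, and it follows by taking complements when $y=0$. The hidden vectors for $v$ and $v'$ have cross-covariance $\langle v,v'\rangle I$. Fact 2 therefore gives

$$
|\mathbb E_0(\Lambda_v-1)(\Lambda_{v'}-1)|\le d^{1-(q+1)/4}\qquad(v\ne v').
$$

Put $t=d^{-q/10}$. Suppose a query $\chi$ satisfies $|\mathbb E_v\chi-\mathbb E_0\chi|>t$ for $M$ vectors $v$. Summing with suitable signs and applying Cauchy–Schwarz gives

$$
M^2t^2\le Md+M^2d^{1-(q+1)/4}.
$$

Hence $M\le2d/t^2$.

Fix the algorithm's random seed, answer all its queries according to $P_0$, and let $f$ be its output. Add $\chi_f$ to its queries. The number of vectors $v$ for which some answer is off by more than $t$ is at most $(\exp(d^{1/5})+1)\,2d/t^2$. This is less than half of the family.

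For each remaining $v$ the answers are valid, since $t\le d^{-c\log k}$ for small $c$. By (5) and (6), under $P_v$,

$$
\mathcal L(f)\ge(\pi_1-t)/9\ge\pi_1/18>k^{1/40}\mathcal L(B^v)+1/k .
$$

The last step uses $k^{1/40}\omega=O(D^{-1/20})$ and $1/k\le D^{-8}$.

Let the oracle for $P_v$ return the $P_0$ answer whenever it is valid, and the true expectation otherwise. Averaging over the seed gives one $v$ on which the algorithm fails with probability at least $1/2$. ∎

### A.3 Supporting lemma

**Lemma 1.** *For $2\lambda\le\Theta\le4\lambda$ and each cell $I$, there is $\alpha_I:E_I\to[1-2\omega,1]$ such that every polynomial $P$ of degree at most $q$ satisfies*

$$
\mathbb E[\alpha_I(z)1_{E_I}P(z)]=(1-\omega)D\,\nu(I)\,\mathbb EP(z).
$$

*Proof.* Let $\mu$ be the Gaussian law of $z$ restricted to $E_I$ and divided by $D\nu(I)$. Obtain $z'$ from $z$ by replacing a uniformly random coordinate $a$ with an independent draw $t$ from $\nu(\cdot\mid I)$. Let $G$ be the event that $|z_b|\le\Theta$ for all $b\ne a$. Then $\int h\,d\mu=\mathbb E[h(z')1_G]$ for every integrable $h$.

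Expand $P=\sum_{i\le q}h_i(z_a)P_{a,i}(z_{-a})$ in orthonormal Hermite polynomials. Each Hermite monomial involves at most $q$ coordinates, so

$$
\sum_a\sum_{i\ge1}\|P_{a,i}\|_2^2\le q\|P\|_2^2 .
$$

Since $|t|\le7\lambda$, Mehler's formula with $\rho=1/200$ gives $\sum_{i\le q}h_i(t)^2\le\beta:=2\cdot200^qD^{1/4}$. By Cauchy–Schwarz and independence,

$$
\mathbb E\big(P(z')-P(z)\big)^2\le \frac{q(\beta+q)}D\|P\|_2^2 .
$$

By (4), $\Pr(G^c)\le1/D$. Using $\|P\|_2\le3^q\|P\|_1$ and $(3\sqrt{200})^q\le D^{0.1}$, we obtain

$$
\mathbb E|P(z')1_G-P(z)|\le3^q\,\frac{\sqrt{q(\beta+q)}+1}{\sqrt D}\,\|P\|_1\le\frac\omega2\|P\|_1 .
$$

It follows that $\int|P|\,d\mu\ge\|P\|_1/2$, and then that

$$
\Big|\mathbb EP-\int P\,d\mu\Big|\le\omega\int|P|\,d\mu .
$$

The Hahn–Banach theorem in $L^1(\mu)$ gives a function $\theta$ with $|\theta|\le\omega$ and $\int(1+\theta)P\,d\mu=\mathbb EP$ for all such $P$. Take $\alpha_I=(1-\omega)(1+\theta)$. ∎

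## B Appendix for Section 3

### B.1 Notations: one call to Algorithm 1

The pieces $x_1,\dots,x_N$ are independent standard Gaussian vectors with sum $\sqrt N x$. Put $u_j=(w_j-v)/r$ and

$$
a_j=\mathbb E\big[e^{\mathrm i\eta\langle u_j,x\rangle}\phi_0(x)\big]=e^{-\eta^2\|u_j\|^2/2}(1,\eta u_j).
$$

Then $\|a_j\|\le1$ for every $j$. Let $\hat a_j=a_j/\|a_j\|$ and $\Psi_j=\hat a_j^{\otimes s}$.

Define real matrices with orthonormal columns by

$$
Q_0=I,\qquad J_\ell=Q_\ell U_\ell,\qquad Q_{\ell+1}=J_\ell\otimes J_\ell,\qquad J=J_L.
$$

By induction, $\phi_\ell=Q_\ell^\top\bigotimes_a\phi_0(x_a)$. In particular, the entries of $\phi_\ell(\mathbf x')\phi_\ell(\mathbf x'')^\top$ are orthonormal in complex $L^2$.

The noiseless version of $F$ is $F^*=k^{-1}\sum_j\prod_ae^{\mathrm i\eta\langle u_j,x_a\rangle}$. Conditionally on the earlier levels, independence gives

$$
A_\ell:=\mathbb E\big[F^*\phi_\ell(\mathbf x')\phi_\ell(\mathbf x'')^\top\big]=\frac1k\sum_jc_{j,\ell}c_{j,\ell}^\top,\qquad c_{j,\ell}=Q_\ell^\top a_j^{\otimes2^\ell}.
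$$

Let $X_g=(2\eta s)^{-1}\sum_{a\le s}O_g^{(a)}$, where $O_g^{(a)}$ acts on the $a$-th tensor factor. The recursion in Step 3 computes $H_g=J^\top X_gJ$.

For $\|u_j\|\le1$ and a unit vector $g$, put $M_j=X_g-\langle g,u_j\rangle I$. We have $\|O_g\|=1$ and $\langle\Psi_j,X_g\Psi_j\rangle=\langle g,u_j\rangle/(1+\eta^2\|u_j\|^2)$. Therefore

$$
\|M_j\|\le1/\eta,\qquad|\langle\Psi_j,M_j\Psi_j\rangle|\le\eta^2. \tag{7}
$$

Finally, put $b_j=J^\top\Psi_j$ and $\delta=\eta^4/(8ks)$. Note that

$$
(H_g-\langle g,u_j\rangle I)\,b_j=J^\top M_jJJ^\top\Psi_j. \tag{8}
$$

### B.2 Proof of Theorem 2

Call Propose$(0,R)$ with $\eta=(\varepsilon/(2kR))^7$ and $\gamma=7\sqrt k\,\eta$. Let $s$ be the least power of two with

$$
s-1\ge16R^2\log(1/\eta)/(\eta\Delta)^2 .
$$

Then $s\le64R^2\log(1/\eta)/(\eta\Delta)^2$ and $s\eta^4\le1$.

**Stage I.** Integrating out the noise gives $\mathbb E\widehat A_\ell=\alpha_\ell A_\ell$, where

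$$
\alpha_\ell=e^{-\eta^2N\sigma^2/(2R^2)}\ge\eta^{64\sigma^2/\Delta^2}.
$$

By Lemma 2, the stated number of examples ensures $\|\widehat A_\ell-\alpha_\ell A_\ell\|\le\alpha_\ell\delta$ at all levels, with probability at least $0.99$. Lemma 3 then gives $\|\Psi_j-JJ^\top\Psi_j\|\le\eta^2$ for every $j$.

**Stage II.** For $j\ne l$, the squared sine of the angle between $(1,\eta u_j)$ and $(1,\eta u_l)$ is at least $\eta^2\|u_j-u_l\|^2/4$. Thus $|\langle\hat a_j,\hat a_l\rangle|^{s-1}\le\eta^2$.

The Gram matrix of the $b_j$ is consequently within $2\eta^2$ of the identity in each entry. These $k$ vectors lie in a space of dimension at most $k$. They therefore form a basis of it, with least singular value at least $1/2$.

For $l\ne j$,

$$
\langle\Psi_l,X_g\Psi_j\rangle=\frac{\langle\hat a_l,O_g\hat a_j\rangle\,\langle\hat a_l,\hat a_j\rangle^{s-1}}{2\eta}.
$$

Together with (7), this gives $|\langle\Psi_l,M_j\Psi_j\rangle|\le\eta$ for all $l$. Projecting both vectors by $JJ^\top$ changes the inner product by at most $2\eta$.

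By (8), the vector $(H_g-\langle g,u_j\rangle I)b_j$ thus has inner product at most $3\eta$ in absolute value with every $b_l$. Its norm is at most $6\sqrt k\,\eta\le\gamma\|b_j\|$.

Lemma 4 returns at most $k$ points, and every $u_j$ is within $11k^5\gamma\le\varepsilon/R$ of one of them. Since $\varepsilon\le\Delta/3$, different heads get different points. ∎

### B.3 Proof of Theorem 3

Let $\eta$ be the largest power of two not exceeding $2^{-14}k^{-11}$. Set

$$
s=\eta^{-4},\quad\gamma=3\eta,\quad\zeta=33k^5\eta,\quad\kappa=24k\eta^{-9},\quad n=\lceil C(d+k^4)kT(L+1)/\delta^2\rceil .
$$

Consider a round with $d_\infty(V,w)\le r$ and $r\ge\kappa\tau$. We show that it ends with $d_\infty(V,w)\le r/2$, except with probability $1/(100T)$.

**Stage I. The candidates cover the heads.** By Lemma 2, the bias at each level is at most $\sqrt2\tau/(\eta r)\le\delta/2$. By the same lemma, all sampling errors in the round are at most $\delta/2$, except with probability $1/(200T)$.

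Fix $j$, and take a call whose center satisfies $\|u_j\|\le1$. In the product vector $\Psi_j$, the centered contributions of different tensor factors to $X_g\Psi_j$ are orthogonal. With (7), this gives

$$
\|M_j\Psi_j\|\le\frac1{2\eta\sqrt s}+\eta^2\le\eta .
$$

Lemma 3, (7) and (8) now yield

$$
\|(H_g-\langle g,u_j\rangle I)b_j\|\le2\eta\le\gamma\|b_j\| .
$$

By Lemma 4, some $c_j\in\mathcal C$ satisfies $\|c_j-w_j\|\le\zeta r$. Also $|\mathcal C|\le k^2$.

**Stage II. The multiplicities are correct.** Condition on $\mathcal C$. Call a fresh example *good* if

1. $|\langle w_j-c,x\rangle|\ge\|w_j-c\|/(10k^3)$ for all $j$ and all $c\in\mathcal C$;
2. $\sum_j\langle w_j-c_j,x\rangle^2\le16k\zeta^2r^2$;
3. $\sum_j\xi_j^2\le16\tau^2$.

The normal density is below $0.4$, so the first condition fails with probability at most $0.08$. Each of the others fails with probability at most $1/16$, by Markov's inequality. An example is therefore good with probability above $3/4$.

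Suppose a good example sends $y_j$ to $c$. Since $\tau\le\zeta r$,

$$
|\langle w_j-c,x\rangle|\le|\langle w_j-c_j,x\rangle|+2|\xi_j|\le12\sqrt k\,\zeta r .
$$

Condition 1 then gives $\|c-c_j\|\le121k^{7/2}\zeta r\le r/(4k^2)$. So $c$ lies in the component of $c_j$.

In every good example, the count of a component is thus exactly the number of indices $j$ for which it contains $c_j$. By Hoeffding's inequality, most of the $n$ examples are good, except with probability $1/(200T)$. All medians are then correct.

Components have diameter at most $r/4$. Hence $d_\infty(V',w)\le r/4+\zeta r\le r/2$, and Step 4 accepts $V'$.

A union bound over the rounds and Fact 3 finish the proof. ∎

### B.4 Supporting lemmas

**Lemma 2.** *Condition on the earlier levels. Under (2), $\|\mathbb E\widehat A_\ell-A_\ell\|_F\le\eta\sqrt{2s}\,\tau/r$. Under any law of the labels and for $0<t\le1$,*

$$
\Pr\big(\|\widehat A_\ell-\mathbb E\widehat A_\ell\|>t\big)\le C(d+k^4)/(nt^2).
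$$

*Proof.* We have $|F-F^*|\le\eta\sqrt N\,k^{-1}\sum_j|\xi_j|/r$ and $N\le2s$. The entries of $\phi_\ell(\mathbf x')\phi_\ell(\mathbf x'')^\top$ are orthonormal, so Bessel's inequality gives the first claim. Taking real parts and symmetrizing cannot increase the error.

For $\ell\ge1$ the matrix has at most $k^4$ entries. Since $|F|\le1$, each entry of one summand has second moment at most one. Chebyshev's inequality gives the second claim.

For $\ell=0$ and a fixed real unit vector, the quadratic form of one summand is bounded by a product of two variables with bounded sub-Gaussian norms. Bernstein's inequality and a $1/4$-net (Vershynin, 2018, Sections 2.8 and 4.4) bound the probability by $2\cdot9^{d+1}e^{-cnt^2}$. This implies the claim. ∎

**Lemma 3.** *Suppose $s\eta^4\le1$, and suppose that at each level $\|\widehat A_\ell-\alpha_\ell A_\ell\|\le\alpha_\ell\delta$ for some $\alpha_\ell>0$. Then $\|\Psi_j-JJ^\top\Psi_j\|\le\eta^2$ whenever $\|u_j\|\le1$.*

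*Proof.* Rescaling does not change eigenvectors, so we may take $\alpha_\ell=1$. The matrix $A_\ell$ is positive semidefinite with rank at most $k$. By Weyl's inequality, every discarded eigenvalue of $\widehat A_\ell$ is at most $\delta$.

For a unit vector $h$ orthogonal to the columns of $U_\ell$, it follows that

$$
k^{-1}\langle h,c_{j,\ell}\rangle^2\le h^\top A_\ell h\le2\delta .
$$

So projection onto $U_\ell$ reduces $\|c_{j,\ell}\|^2$ by at most $2k\delta$.

Put $\beta_\ell=\|a_j^{\otimes2^\ell}\|^2\le1$ and $e_\ell=\beta_\ell-\|J_\ell^\top a_j^{\otimes2^\ell}\|^2$. We have

$$
\|c_{j,\ell+1}\|^2=(\beta_\ell-e_\ell)^2\ge\beta_{\ell+1}-2e_\ell .
$$

Hence $e_0\le2k\delta$ and $e_{\ell+1}\le2e_\ell+2k\delta$, which gives $e_L\le4ks\delta=\eta^4/2$.

For $t\ge0$ we have $e^{-t}(1+t)\ge e^{-t^2/2}$. Taking $t=\eta^2\|u_j\|^2$ gives $\beta_L\ge e^{-s\eta^4/2}>1/2$. The squared distance in the statement equals $e_L/\beta_L$, which is at most $\eta^4$. ∎

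**Lemma 4.** *Let $g\mapsto H_g$ be a linear map from $\mathbb R^d$ to symmetric matrices of order at most $k$, and let $\gamma>0$. In polynomial time one can compute a list of at most $k$ points with the following property. If $u\in\mathbb R^d$ and a unit vector $b$ satisfy*

$$
\|(H_g-\langle g,u\rangle I)b\|\le\gamma\|g\|\quad\text{for all }g,
$$

*then $u$ is within $11k^5\gamma$ of a listed point.*

*Proof.* Let $g_1,\dots,g_p$ be an orthonormal basis of the orthogonal complement of the kernel of the map. Then $p\le k^2$. Put $\lambda=5k^3\gamma$. Cut the spectrum of each $H_{g_i}$ into groups at the gaps larger than $2\lambda$.

Consider sequences $(P_1,\dots,P_i)$, where $P_a$ is the spectral projector of one group of $H_{g_a}$. Give such a sequence the weight $\|P_i\cdots P_1\|_F^2$. The weights of all sequences of a given length add up to the order of the matrices. At most $k$ of them can therefore exceed $k/(k+1)$.

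Extend sequences one step at a time, keeping only those above this threshold. For each survivor of length $p$, list $\sum_it_ig_i$, where $t_i$ is any eigenvalue in its $i$-th group.

Now let $u$ and $b$ be as in the statement. The eigenvalues of $H_{g_i}$ within $\lambda$ of $\langle g_i,u\rangle$ form a nonempty subset of one group. The projector $P_i$ of that group satisfies $\|b-P_ib\|\le\gamma/\lambda$. By telescoping,

$$
\|P_i\cdots P_1b-b\|\le p\gamma/\lambda\le1/(5k).
$$

Every prefix of this sequence has weight at least $(1-1/(5k))^2>k/(k+1)$, so the sequence survives.

For this sequence, $|t_i-\langle g_i,u\rangle|\le2k\lambda$. The component of $u$ in the kernel has norm at most $\gamma$. The total error is at most $2k\lambda\sqrt p+\gamma\le11k^5\gamma$. ∎

## C Appendix for Section 4

### C.1 Proof of Theorem 4

**Stage I. Relabeling.** Put $w_j=B_j^*g$. By Fact 1 and Markov's inequality, with probability at least $0.97$ over $g$, all $j$ and $l$ satisfy

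$$
\|w_j-w_l\|\ge\frac{\|B_j^*-B_l^*\|_F}{100k^2},\qquad
\mathbb E\sum_i\langle g,\xi_i\rangle^2\le100\tau^2,\qquad
\|w_j\|\le10\sqrt kR. \tag{9}
$$

Fix such a $g$. By Theorem 3, with probability at least $0.99$ and after renumbering,

$$
\|\widehat w_j-w_j\|\le\rho:=50\kappa\tau+\varepsilon'\quad\text{for all }j .
$$

Condition on this event and fix $j$. By Markov's inequality and Fact 1, a fresh example satisfies all of the following with probability at least $1-10^{-4}$:

- $|\langle\widehat w_j-w_j,x\rangle|$, $\max_l|\langle g,\xi_l\rangle|$ and $\max_l\|\xi_l\|$ are at most $C\rho$;
- $|\langle w_l-w_j,x\rangle|\ge\|w_l-w_j\|/(Ck)$ for every $l$;
- $\|(B_l^*-B_j^*)^\top x\|\le C\sqrt k\,\|B_l^*-B_j^*\|_F$ for every $l$.

Suppose $\tilde y_j=y_l$ in such an example. Comparing $y_l$ with $y_j$ gives

$$
|\langle w_l-w_j,x\rangle|\le2|\langle\widehat w_j-w_j,x\rangle|+2\max_i|\langle g,\xi_i\rangle|\le C\rho .
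$$

By the second item and (9), $\|B_l^*-B_j^*\|_F\le Ck^3\rho$. The third item then yields

$$
\Pr\big(\|\tilde y_j-B_j^{*\top}x\|>\rho'\big)\le10^{-4},\qquad\rho'=Ck^{7/2}\rho. \tag{10}
$$

**Stage II. Regression with mismatches.** Consider a round with $r\ge20\rho'$ and $\|E\|_F\le r$, where $E=B_j^*-\widehat B_j$. Put

$$
Z=E^\top x,\qquad \widetilde Z=\mathrm{clip}_{4r}(\tilde y_j-\widehat B_j^\top x).
$$

Then $\mathbb E[xZ^\top]=E$.

Clipping is 1-Lipschitz and its range has diameter $8r$. By (10),

$$
\|\widetilde Z-\mathrm{clip}_{4r}Z\|_{L^2}\le\rho'+0.08r .
$$

Next, $(t-4r)_+\le t^2/(16r)$ and $\mathbb E\|Z\|^4\le3r^4$, so $\|Z-\mathrm{clip}_{4r}Z\|_{L^2}\le\sqrt3\,r/16$. The coordinates of $x$ are orthonormal, and Bessel's inequality gives

$$
\|\mathbb E[x\widetilde Z^\top]-E\|_F\le\|\widetilde Z-Z\|_{L^2}\le r/4 .
$$

We also have $\mathbb E\|x\widetilde Z^\top\|_F^2\le16dr^2$. By Chebyshev's inequality, the batch average is within $r/4$ of its mean, except with probability $1/(100kT)$. The update is then accepted, and the new error is at most $r/2$.

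A union bound and Fact 3 give $\|\widehat B_j-B_j^*\|_F\le\max(\varepsilon,100\rho')$ for all $j$. If the constant in $\varepsilon'$ is large enough, this is at most $k^{O(1)}\tau+\varepsilon$. The bound on the loss follows from (3). ∎

## D Useful Facts

**Fact 1.** *For a standard Gaussian vector $g$ and a matrix $A\ne0$, $\Pr(\|Ag\|\le t\|A\|_F)\le2t$.*

Indeed, $\mathbb Ee^{-\theta\|Ag\|^2}\le(1+2\theta\|A\|_F^2)^{-1/2}$. Apply Markov's inequality with $\theta=1/(2t^2\|A\|_F^2)$.

**Fact 2** (see Janson, 1997). *The following hold under the standard Gaussian measure.*

1. *A polynomial $P$ of degree at most $q$ satisfies $\|P\|_4\le3^{q/2}\|P\|_2$. By Hölder's inequality, $\|P\|_2\le3^q\|P\|_1$.*
2. *(Mehler's formula.) For $0\le\rho<1$, $\sum_i\rho^ih_i(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}$.*
3. *Let $z,z'$ be jointly Gaussian, each standard, with cross-covariance $\rho I$. If $f$ is orthogonal to all polynomials of degree at most $q$, then $|\mathbb Ef(z)f(z')|\le|\rho|^{q+1}\|f\|_2^2$.*

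**Fact 3.** *Suppose an iteration starts with error at most $R$ and runs with radii $r=R,R/2,\dots$ while $r>\varepsilon$. Suppose no round moves the estimate by more than $2r$, and each round with $r\ge r_*$ turns an error of at most $r$ into an error of at most $r/2$. Then the final error is at most $\max(\varepsilon,5r_*)$.*

If every radius is at least $r_*$, the final error is at most $\varepsilon$. Otherwise, at the first radius $r<r_*$ the error is at most $r$, and the remaining moves add up to at most $4r$.
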